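# One-Step Convergence of the Time-Reversed BSDE Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-based fine-tuning of diffusion models relies on an adjoint process that solves a backward stochastic differential equation (BSDE). Mei and Taghvaei compute it by alternating a time-reversed simulation with a regression. Their main result bounds the distance to the fixed point after $j$ iterations by $(MT)^j/j!$ times the initial distance. In this paper, we use only Itô's formula and orthogonality to prove a stronger conclusion: the iteration reaches its fixed point in one step. That fixed point is the projection of the exact solution onto the regression class. The original statement instead describes it through an auxiliary partial differential equation (PDE), and this description needs correction. A scalar example shows that the statement as printed can be false. Our proof covers every case in which it is true.

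## I. Introduction

Stochastic optimal control provides a way to steer a pretrained diffusion model toward samples of low cost. The required gradients are expressed through an adjoint process. Adjoint matching [2] uses a pathwise, non-adapted adjoint, while the stochastic maximum principle [3] uses an adapted one, defined by a BSDE. The connection between the two is studied in [1], [4].

A time-reversal method for this BSDE was developed in [5], [6] and applied to nonlinear models by Mei and Taghvaei [1]. Their convergence result [1, Prop. 2] is argued in two stages. The first represents each iterate through an auxiliary PDE. The second bounds a Picard expansion built from the propagator of that PDE. We know of no other proof. Our argument needs neither stage, because the previous iterate enters the regression target only through a term with zero conditional mean.

The ingredients have a long history. Stochastic integrals are classical control variates [7], and their role in BSDE regression is examined in [8]. The closest idea is the sequential control variate of Gobet and Maire [9] and Gobet and Labart [10], which corrects an approximation by integrating its PDE residual along sample paths. We observe that the time-reversed simulation produces exactly such a correction. The integrating factor we use is standard [3, Ch. 7], [1, Sec. III-D]. Comparing Itô expansions in the two time directions is familiar from Lyons and Zheng [11].

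This paper makes three contributions: (i) a short proof of one-step convergence, which implies the factorial bound; (ii) an error bound, from the same proof, for nonlinear function classes and inexact minimization; (iii) a counterexample to the description of the limit in [1].

Sec. II states the problem. Secs. III and IV contain the proof, which uses no result of [1]. Sec. V presents the example.

## II. Problem Formulation

### A. Model and notation

We work in the setting of [1, Sec. IV-E]. The state in $\mathbb R^n$ solves

$$
dX_t=b(t,X_t)\,dt+g(t)\,dW_t,\qquad b:=f+gk,\qquad 0\le t\le T, \tag{1}
$$

where $k$ is a fixed feedback law and $W$ is a Wiener process for a filtration $\{\mathcal F_t\}$. Let $G:=gg^\top$, let $p(t,\cdot)$ be the density of $X_t$, and let $s:=G\nabla p/p$ be the score.

For $v:[0,T]\times\mathbb R^n\to\mathbb R^n$ with Jacobian $\partial_xv$, define

$$
\begin{aligned}
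\mathcal Lv&:=\partial_xv\,b+\tfrac12\operatorname{Tr}(G\,\partial_x^2v),\\
\mathcal A'v&:=\partial_xv\,s+\operatorname{Tr}(G\,\partial_x^2v),\\
\mathcal Rv&:=\partial_tv+\mathcal Lv+(\partial_xf)^\top v,
\end{aligned}
$$

with traces taken componentwise. The adapted adjoint process for the terminal cost $\ell_f$ is $\phi(t,X_t)$, where

$$
\mathcal R\phi=0,\qquad \phi(T,\cdot)=\nabla\ell_f. \tag{2}
$$

The reversed state $\tilde X_t:=X_{T-t}$ satisfies

$$
d\tilde X_t=(s-b)\,dt-g\,d\tilde W_t, \tag{3}
$$

where $\tilde W$ is a Wiener process for the reversed filtration. In equations for reversed processes, all functions are evaluated at $(T-t,\tilde X_t)$.

Let $\mathcal H$ be the $L^2$ space defined by the norms

$$
\|v\|_{\mathcal H}^2:=\int_0^T\|v(t,\cdot)\|_{\mathcal H_t}^2\,dt,\qquad \|v(t,\cdot)\|_{\mathcal H_t}^2:=\mathbb E\|v(t,X_t)\|^2.
$$

Call $v$ *regular* if it is $C^{1,2}$ and both $v$ and the columns of $\partial_xv\,g$ belong to $\mathcal H$. The last condition is the usual one that makes the stochastic integrals below martingales, a property also used in [1].

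### B. Iterative procedure

Given $v$, the algorithm simulates the time-reversed BSDE

$$
d\tilde Y^v_t=\big[(\partial_xf)^\top\tilde Y^v_t+\mathcal A'v\big]dt-\partial_xv\,g\,d\tilde W_t,\qquad \tilde Y^v_0=\nabla\ell_f(\tilde X_0). \tag{4}
$$

Write $Y^v_t:=\tilde Y^v_{T-t}$. For a function class $\mathcal G$ and an initialization $\phi^0$, the iterates are

$$
\phi^j:=\operatorname*{arg\,min}_{\psi\in\mathcal G}J_{\phi^{j-1}}(\psi),\qquad J_v(\psi):=\mathbb E\int_0^T\|Y^v_t-\psi(t,X_t)\|^2dt. \tag{5}
$$

Unless stated otherwise, $\mathcal G$ is the span of functions $\varphi_1,\dots,\varphi_K$ that are orthonormal in $\mathcal H$, and $\Pi$ is the orthogonal projection onto it.

We make the standing regularity hypotheses of [1] explicit as follows.

- **(A1)** Equation (1) has a strong solution, $g$ is bounded, and $f$ is $C^1$ in $x$ with $\|\partial_xf\|_{\rm op}\le L$.
- **(A2)** The score exists and the time-reversal formula (3) holds. Sufficient conditions are given in [12].
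- **(A3)** Equation (2) has a regular solution $\phi$. The function $\phi^0$ and the members of $\mathcal G$ are regular.

*Remark 1 (Conventions):* The sign of the noise in (4) is that of [1, Eqs. (11), (14), (15)]. It is dropped in [1, Eq. (17)], and Sec. V treats that reading too. We weight $\mathcal H$ by the law of $X_t=\tilde X_{T-t}$, as the regression [1, Eq. (18)] does.

### C. The convergence claim

The assertion of [1, Prop. 2] is that, for every $\phi^0$, the iterates converge to the fixed point $\phi^\star$, with

$$
\sup_{t\in[0,T]}\|(\phi^j-\phi^\star)(t,\cdot)\|_{\mathcal H_t}\le\frac{(MT)^j}{j!}\sup_{t\in[0,T]}\|(\phi^0-\phi^\star)(t,\cdot)\|_{\mathcal H_t}. \tag{6}
$$

There, the update (5) is identified with the map $\mathcal S:v\mapsto\Pi\psi$, where

$$
\partial_t\psi+\mathcal A\psi+\mathcal A'v=0,\qquad \psi(T,\cdot)=\nabla\ell_f, \tag{7}
$$

and $\mathcal A:=\mathcal L+(\partial_xf)^\top-\mathcal A'$. The fixed point is accordingly specified as a solution of $\bar\phi=\mathcal S\bar\phi$. The constant $M$ is the supremum over $t,r$ of the norm of $\mathcal P_{t,r}\mathcal A'_r$ compressed to $\mathcal G$, where $\mathcal P_{t,r}$ is the propagator of $\mathcal A$.

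The two updates can differ. We therefore reserve $\phi^\star$ for the fixed point of the algorithm (5), and write $\bar\phi$ for that of $\mathcal S$.

## III. Adjoint Processes

This section compares the simulated process $Y^v$ with the adapted adjoint. Let $A_t:=\partial_xf(t,X_t)$ and define

$$
\dot\Psi_t=\Psi_tA_t^\top,\qquad \Psi_0=I.
$$

The matrices $\Psi_t$ and $\Psi_t^{-1}$ are $\mathcal F_t$-measurable. By Grönwall's inequality, their operator norms are at most $e^{LT}$.

**Proposition 1.** For every regular $v$,

$$
Y^v_t=\phi(t,X_t)+N^v_t,\qquad N^v_t:=\Psi_t^{-1}\int_t^T\Psi_r\,\partial_x(\phi-v)(r,X_r)\,g(r)\,dW_r. \tag{8}
$$

*Proof:* Itô's formula along (3) gives

$$
dv(T-t,\tilde X_t)=\big[\mathcal A'v-\partial_tv-\mathcal Lv\big]dt-\partial_xv\,g\,d\tilde W_t.
$$

Subtract this from (4). Both the noise and $\mathcal A'v$ cancel. In the original time direction, $D_t:=Y^v_t-v(t,X_t)$ therefore solves, path by path,

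$$
-\dot D_t=A_t^\top D_t+\mathcal Rv(t,X_t),\qquad D_T=(\phi-v)(T,X_T).
$$

Ordinary integration with the factor $\Psi$ yields

$$
\Psi_tD_t=\Psi_TD_T+\int_t^T\Psi_r\,\mathcal Rv(r,X_r)\,dr. \tag{9}
$$

Next apply Itô's formula along (1) to the adapted process $\Psi_t(\phi-v)(t,X_t)$. Since $\mathcal R(\phi-v)=-\mathcal Rv$,

$$
\Psi_t(\phi-v)(t,X_t)=\Psi_TD_T+\int_t^T\Psi_r\,\mathcal Rv(r,X_r)\,dr-\Psi_tN^v_t.
$$

Subtracting this from (9) proves (8). ∎

*Remark 2:* Equation (9) expresses $Y^v$ as a function of the state path alone. The loss (5) is thus unchanged if a copy of $\tilde X$ is simulated from (3) with fresh noise, as in [1, Algorithm 1].

## IV. Convergence Analysis

### A. Convergence in one step

**Proposition 2.** Assume (A1)–(A3). The iteration (5) has the unique fixed point $\phi^\star=\Pi\phi$, and for every initialization

$$
\phi^j=\phi^\star\qquad\text{for all }j\ge1.
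$$

In particular, (6) holds for every $M\ge0$.

*Proof:* Let $v$ be regular. The integrand in (8) is adapted and square integrable, and $\Psi_t^{-1}$ is bounded and $\mathcal F_t$-measurable. Hence $\sup_t\mathbb E\|N^v_t\|^2<\infty$ and $\mathbb E[N^v_t\mid\mathcal F_t]=0$. When (8) is substituted into the loss, the cross term vanishes:

$$
J_v(\psi)=\|\phi-\psi\|_{\mathcal H}^2+\mathbb E\int_0^T\|N^v_t\|^2dt,\qquad \psi\in\mathcal H. \tag{10}
$$

The last term does not involve $\psi$. Whatever $v$ is, the unique minimizer over $\mathcal G$ is therefore $\Pi\phi=\sum_{i}\langle\phi,\varphi_i\rangle_{\mathcal H}\,\varphi_i$. So the update is a constant map, and its value is its only fixed point.

For $j\ge1$, the functions $\phi^j$ and $\phi^\star$ have the same coefficients. They agree at every $(t,x)$, and the left side of (6) is zero. For $j=0$, (6) is an identity. ∎

### B. Relationship to the printed statement

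Since $\phi^j=\Pi\phi$ for $j\ge1$, the conclusion of [1, Prop. 2] with the limit $\bar\phi$ is true **if and only if** $\bar\phi=\Pi\phi$. If equality holds, Proposition 2 gives that conclusion as printed. Otherwise the iterates do not converge to $\bar\phi$.

Equality holds whenever the identification of (5) with $\mathcal S$ made in [1] is valid, because $\bar\phi$ is then a fixed point of (5). Also, if $\phi\in\mathcal G$, then $\psi=v=\phi$ solves (7), so $\phi$ is a fixed point of both updates. Sec. V shows that equality fails in general.

### C. Further consequences

*Remark 3 (Nonlinear classes):* Identity (10) does not involve $\mathcal G$. Let $\mathcal G$ be any nonempty class of regular functions, such as a family of neural networks satisfying (A3). If $\phi^j\in\mathcal G$ minimizes $J_{\phi^{j-1}}$ to within $\delta_j$, then

$$
\|\phi^j-\phi\|_{\mathcal H}^2\le\inf_{\psi\in\mathcal G}\|\psi-\phi\|_{\mathcal H}^2+\delta_j.
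$$

Errors from earlier iterations do not accumulate. For exact expectations, this addresses the case left open after [1, Prop. 2].

*Remark 4 (Role of later iterations):* For $v=0$, the process $Y^v$ is the non-adapted adjoint, and (8) reduces to the identity in [1, Sec. III-D]. The case $v=\phi$ appears in [5], [6]. For general $v$, the Itô isometry and $\|\Psi_t^{-1}\Psi_r\|_{\rm op}\le e^{L(r-t)}$ give

$$
\mathbb E\|N^v_t\|^2\le e^{2L(T-t)}\,\mathbb E\int_t^T\|\partial_x(\phi-v)(r,X_r)\,g(r)\|_F^2\,dr.
$$

Thus the previous iterate affects only the noise in the regression target, and this noise is small when its Jacobian is accurate.

## V. A Linear Quadratic Example

We now check Proposition 2 by direct calculation and show that the correction to the limit is necessary. Take $n=T=1$ and

$$
f=0,\quad g=\sqrt2,\quad k(t,x)=-\frac{x}{\sqrt2},\quad X_0\sim\mathcal N(0,1),\quad \ell_f(x)=\frac{x^2}{2}.
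$$

Let $\mathcal G$ be spanned by the unit vector $\varphi_1(t,x)=x$. The state is a stationary Ornstein–Uhlenbeck process with $\mathbb E[X_tX_r]=e^{-|t-r|}$, and

$$
s=-2x,\quad \mathcal L=\partial_x^2-x\partial_x,\quad \mathcal A=-\mathcal L,\quad \mathcal A'=2\mathcal L,\quad \phi(t,x)=e^{t-1}x.
$$

Assumptions (A1)–(A3) hold. Since $\mathcal Ax=x$ and $\mathcal A'x=-2x$, the operator $\mathcal P_{t,r}\mathcal A'_r$ multiplies $x$ by $-2e^{r-t}$. Hence $M=2e$ is finite.

**Proposition 3.** In this example:

1. The iterates (5) equal $\frac{e-1}{e}x$ for all $j\ge1$, whereas $\bar\phi=\frac{e-1}{2e-3}x$.
2. The iterates of $\mathcal S$ diverge from every initialization in $\mathcal G$ other than $\bar\phi$.

So (6), with $\bar\phi$ in place of $\phi^\star$, fails both for the algorithm and for the PDE recursion.

*Proof:* Let $v=\theta x$. Equations (3) and (4) give $d\tilde Y^v_t=\theta(d\tilde X_t-\tilde X_t\,dt)$, so

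$$
Y^v_t=X_1+\theta\Big(X_t-X_1-\int_t^1X_r\,dr\Big).
$$

The covariance formula yields $\mathbb E[X_tY^v_t]=e^{t-1}$ for every $\theta$. The regression coefficient is $\int_0^1e^{t-1}dt=(e-1)/e$, as Proposition 2 asserts for any initialization.

Equation (7) reads $\partial_t\psi-\mathcal L\psi=2\theta x$. It is solved by $\psi=a(t)x$, where $\dot a+a=2\theta$ and $a(1)=1$. That is,

$$
a(t)=2\theta+(1-2\theta)e^{1-t}.
$$

Any other classical solution whose derivatives grow polynomially has the same projection. Indeed, $\mathcal L$ is symmetric under the Gaussian law, so $\mathbb E[X_t\psi(t,X_t)]$ solves the same terminal value problem as $a$. Integrating $a$ over $[0,1]$ gives

$$
\mathcal S(\theta x)=\big[e-1-2(e-2)\theta\big]x.
$$

The unique fixed point has $\theta=(e-1)/(2e-3)$, which differs from $(e-1)/e$ because $e\ne3$. Each application of $\mathcal S$ multiplies the distance to it by $2(e-2)>1$. ∎

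Reversing the sign of the noise in (4) alone does not restore the printed claim. In that case $d\tilde Y^v_t=-\theta(d\tilde X_t+3\tilde X_t\,dt)$. The update becomes $\theta\mapsto(e-1-4\theta)/e$, which is unstable since $4/e>1$.

*Remark 5 (Source of the discrepancy):* The example isolates two steps in [1]. First, the remainder $Y^v_t-\psi(t,X_t)$ is discarded from the regression on the grounds that it is a martingale in reversed time. This does not make it orthogonal to functions of the current state. For $v=0$ and $t<1$,

$$
\mathbb E\big[X_t\,(Y^0_t-\psi(t,X_t))\big]=e^{t-1}-e^{1-t}\ne0.
$$

Second, the factor $1/j!$ requires time-ordered integrals, whereas $\Pi$ mixes all times. With projections acting separately at each time, the Picard argument of [1] does apply to $\mathcal S$, provided Duhamel's formula holds. The error norms then satisfy $\varepsilon_j(t)\le M\int_t^T\varepsilon_{j-1}(r)\,dr$, and induction gives the factorial bound. That recursion is different from the algorithm (5).

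*Remark 6 (Limitations):* Like the analysis in [1], ours assumes a state-independent diffusion matrix, the exact score, exact simulation and exact expectations. It does not estimate the errors caused by score learning, time discretization or finite samples.
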